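# The worst-case cost of spatial sampling for Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ of the $m$ components of a Gaussian memoryless multiple source are sampled and compressed at rate $R$, and that all $m$ are reconstructed under mean-squared error. We bound, independently of $m$, the factor by which an encoder observing every component can lower the distortion. For a known covariance, one sampling set is within a factor $2^{2R/(k+1)}$ at all rates simultaneously, and the coefficient $2/(k+1)$ is best possible. For peak distortion over a convex compact class of covariances, the worst-case factor of fixed-set sampling is exactly $2^{2R}$, whatever $k$ is. Time-sharing among sampling sets, on a schedule designed for the rate $R$, restores the factor $2^{2R/(k+1)}$. If one nonadaptive schedule must serve all rates up to $R$, where $1\le R\le k$, the worst-case factor exceeds 1 by an amount of exact order $(R/k)^{5/6}$.

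**Index Terms.** Column subset selection, distortion rate function, fixed-set sampling, Gaussian source, time-shared sampling, universal source coding.

## I. Introduction

Consider $m$ correlated Gaussian sources, of which only $k$ can be observed at any instant. The observations are compressed jointly, and a decoder must reproduce all the sources. Boda [1] found the optimal tradeoff between rate and distortion for a given sampling set, both for a known covariance and for a convex compact class of covariances. He also noted that the best set can change with the distortion level. This paper asks how far those tradeoffs can be improved by any other means of acquisition, and what is lost by choosing the sampler before the rate is known.

The model is an instance of remote source coding [4], [5]. For discrete sources, Boda and Narayan [2], [3] showed that randomized samplers can strictly outperform fixed sets. For Gaussian sources, linear measurements aligned with the eigenvectors above the water level lose nothing [6], but spatial sampling does not permit such measurements. Closest to our question, Kipnis, Goldsmith and Eldar [7] showed that for the uniformly sampled Wiener process, the ratio of sampled to unsampled distortion depends only on the number of bits per sample.

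At infinite rate, choosing a sampling set is the column subset selection problem [8]–[11]. For instance, for $r\le k$, some $k$-set has estimation error at most $(k+1)/(k+1-r)$ times the sum of all but the $r$ largest eigenvalues [9]. Such a guarantee refers to a target rank, whereas arbitrarily many eigenvalues can lie above the water level at a given rate. From this literature we borrow the volume sampling identity [8], the block covariances used in its lower bounds [9], [10], and the barrier method [12] as applied to principal submatrices by Ravichandran [13].

Our bounds depend on $k$ and $R$ alone. The table summarizes them through the least $k$ that guarantees, for every source or class, a distortion within a factor $1+\epsilon$ of that under full observation. Here $R\ge1$ and $\epsilon\to0$, and peak distortion is used for classes.

| Covariance | Sampler | Designed for rate $R$ | Designed for all rates up to $R$ |
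|---|---|---|---|
| known | fixed set | $(2\ln2+o(1))R/\epsilon$ | $(2\ln2+o(1))R/\epsilon$ |
| convex compact class | fixed set | no $k$ suffices | no $k$ suffices |
| convex compact class | time-shared, nonadaptive | $(2\ln2+o(1))R/\epsilon$ | order $R/\epsilon^{6/5}$ |

Thus, with time-sharing, ignorance of either the rate or the covariance costs nothing to first order in the worst case. Ignorance of both changes the exponent.

Section II sets up the model, and Section III states the results with the extremal examples. Section IV gives the achievability proofs and then the converses. Two technical lemmas are proved in the Appendix.

## II. Preliminaries

Let $\mathcal M=\{1,\dots,m\}$, let $1\le k<m$, and let $\mathcal A_k$ be the family of $k$-subsets of $\mathcal M$. A Gaussian memoryless multiple source (GMMS) consists of i.i.d. copies $X_{\mathcal Mt}$ of $X_{\mathcal M}\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma$ lies in a convex compact set $\Theta$ of positive-definite matrices. Rates are in bits, and throughout
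$$K=k+1,\qquad L=2R\ln2,\qquad\text{so that }2^{2R}=e^{L}.$$
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the semidefinite order.

**Definition 1.** A *$k$-time-shared sampler* ($k$-TS) is given by a pmf $P$ on $\mathcal A_k$. In a block of length $n$ it observes $X_{A_tt}$, $t=1,\dots,n$. The sets $A_t$ are fixed in advance, and each $A$ occurs $nP(A)+O(1)$ times. If $P$ is a point mass, it is a *$k$-fixed-set sampler* ($k$-FS).

**Definition 2.** A code of rate $R$ maps the samples to one of at most $2^{nR}$ messages, and the message to a reproduction $Y^n_{\mathcal M}$. Its *peak distortion* is
$$\sup_{\Sigma\in\Theta}\ \frac1n\sum_{t=1}^n\mathbb E_\Sigma\|X_{\mathcal Mt}-Y_{\mathcal Mt}\|^2 .$$
Let $D_P(R,\Theta)$ be the infimum of those $\Delta$ for which rate $R+\epsilon$ and peak distortion $\Delta+\epsilon$ are attainable for every $\epsilon>0$ and all large $n$. We write $D_A$ for a $k$-FS and $D$ when all components are observed. A singleton class is denoted by its member $\Sigma$.

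*Remark.* This is the nonBayesian setting of [1], with distortion expressed as a function of rate. No acquisition scheme can beat $D(R,\Theta)$ if the decoder learns about the source only through the message.

For $\Sigma\succeq0$ with eigenvalues $\lambda_i$, reverse water-filling gives
$$D(R,\Sigma)=\min_{\ell_i\ge0,\ \sum\ell_i\le L}\ \sum_i\lambda_ie^{-\ell_i}=\sum_i\min(\lambda_i,\alpha),\tag{1}$$
where the water level $\alpha$ satisfies $\sum_i\ln^+(\lambda_i/\alpha)=L$. Let $E_A=E_A(\Sigma)=\Sigma-\Sigma_{\mathcal MA}\Sigma_A^{-1}\Sigma_{A\mathcal M}$ be the conditional covariance given $X_A$. In this notation, Theorem 1 of [1] states that
$$D_A(R,\Sigma)=\operatorname{tr}E_A+D(R,\Sigma-E_A).\tag{2}$$

Define the convex compact set $\mathcal W_L=\{W:0\prec W\preceq I,\ \det W\ge e^{-L}\}$. By Hadamard's inequality, replacing $W$ by its diagonal in any orthonormal basis keeps it in $\mathcal W_L$. Hence (1) and (2) become
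$$D(R,\Sigma)=\min_{W\in\mathcal W_L}\operatorname{tr}(W\Sigma),\tag{3}$$
$$D_A(R,\Sigma)=\min_{W\in\mathcal W_L}\big[\operatorname{tr}(W\Sigma)+\operatorname{tr}((I-W)E_A)\big].\tag{4}$$

The quantity $x^TE_Ax$ is the minimum of $(x-y)^T\Sigma(x-y)$ over $y$ supported on $A$. So $\operatorname{tr}(BE_A)$ is concave in $\Sigma$ for $B\succeq0$, and therefore so is $D_A(R,\Sigma)$. We use the minimax theorem for continuous convex-concave functions on convex compact sets.

**Definition 3.** With suprema taken also over $m>k$, the worst-case factors are
$$\Gamma_k(R)=\sup_\Sigma\min_{A\in\mathcal A_k}\frac{D_A(R,\Sigma)}{D(R,\Sigma)},\qquad \Gamma^{\rm FS}_k(R)=\sup_\Theta\min_{A\in\mathcal A_k}\frac{D_A(R,\Theta)}{D(R,\Theta)},$$
$$\Gamma^{\rm TS}_k(R)=\sup_\Theta\inf_P\frac{D_P(R,\Theta)}{D(R,\Theta)},\qquad \Gamma^{*}_k(R)=\sup_\Theta\inf_P\sup_{0\le R'\le R}\frac{D_P(R',\Theta)}{D(R',\Theta)}.$$

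In $\Gamma_k^*$ the code may depend on $R'$, but the sampler may not. All four factors are nonincreasing in $k$.

## III. Results

### A. Known covariance

Although no sampling set need be best at all rates, one set is nearly so.

**Theorem 1.** *For a GMMS with covariance $\Sigma$, let $A\in\mathcal A_k$ minimize $\|E_A\|$. Then*
$$D(R,\Sigma)\le D_A(R,\Sigma)\le2^{2R/(k+1)}D(R,\Sigma)\qquad\text{for all }R\ge0 .$$

A similar bound holds for the Gaussian memoryless field (GMF) of [1]. A GMF consists of i.i.d. copies of a zero-mean Gaussian process on $[0,1]$ with positive-definite finite-dimensional covariances, reproduced under integrated squared error.

**Proposition 2.** *Every GMF with a continuous covariance function has a $k$-point set $A$ such that $D_A(R)\le2^{2R/k}D(R)$ for all $R\ge0$.*

The next result identifies the worst case when there are few bits per sample and when there are many. Let
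$$\gamma_k(R)=\sup_{m>k}\Big(1-\frac km\Big)2^{2R/m},$$
where $m$ ranges over integers.

**Theorem 3.** *(i) If $\xi=(2R\ln2)/k\in(0,1]$, then*
$$1+\xi\big(1-9\xi^{1/3}-3k^{-1/2}\big)\le\Gamma_k(R)\le e^{\xi}.$$
*(ii) For all $R$, $\Gamma_k(R)\ge\gamma_k(R)$. If $R\ge4(k+1)$, then $\Gamma_k(R)\le\gamma_k(R)+1$.*

*Remark.* Since $\gamma_k(R)\ge2^{2R/(k+1)}/(k+1)$, the coefficient $2/(k+1)$ in Theorem 1 cannot be lowered for any $k$, even if $A$ may depend on $R$. We do not determine $\Gamma_k(R)$ exactly between the two regimes.

The lower bound in (ii) comes from $\Sigma=I$. That in (i) uses the following building block, adapted from [9], [10].

**Example 1.** An *$(a,\tau)$-cell* is a set of $M>k$ components with covariance $S=(a\mathbf 1\mathbf 1^T+\tau I)/M$, where $a,\tau>0$. Its total variance is $a+\tau$. Suppose that a set $A$ of $\kappa\ge1$ of its components is sampled. Then $S-E_A$ has eigenvalue $\tau/M$ on the $(\kappa-1)$-dimensional space of zero-sum vectors supported on $A$. Its remaining nonzero eigenvalue is
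$$\frac{\|S\mathbf 1_A\|^2}{\mathbf 1_A^TS\mathbf 1_A}=h(\kappa)+\frac\tau M\cdot\frac{2a\kappa+\tau}{a\kappa+\tau},\qquad h(\kappa)=\frac{a^2\kappa}{a\kappa+\tau}.\tag{5}$$
For large $M$, sampling thus reduces the variance available for compression from $a$ to $h(\kappa)$. ∎

### B. Universal setting

**Theorem 4.** *For all $k\ge1$ and $R\ge0$:*

*(i) $\Gamma_k^{\rm FS}(R)=2^{2R}$.*

*(ii) $\Gamma_k^{\rm TS}(R)\le\Gamma_k(R)\le2^{2R/(k+1)}$, and the bounds of Theorem 3 hold also for $\Gamma^{\rm TS}_k(R)$.*

The factor in (i) is achieved by a decoder that always outputs zero. The next example shows that no fixed set can guarantee more.

**Example 2.** Let $\Theta$ be the convex hull of the matrices
$$\Sigma^{(A)}=m^{-1}\mathbf 1_{A^c}\mathbf 1_{A^c}^T+m^{-2}I,\qquad A\in\mathcal A_k.$$
Under $\Sigma^{(A)}$, $X_A$ is independent of $X_{A^c}$. So $D_A(R,\Theta)\ge1-k/m$ for every $A$.

On the other hand, $W=I-(1-e^{-L})\mathbf 1\mathbf 1^T/m$ lies in $\mathcal W_L$, and throughout $\Theta$,
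$$\operatorname{tr}(W\Sigma)\le\Big(1-\frac km\Big)-(1-e^{-L})\Big(1-\frac km\Big)^2+\frac1m .$$
By (10) below this bounds $D(R,\Theta)$, and it tends to $2^{-2R}$ as $m\to\infty$. ∎

Unlike the set in Theorem 1, the sampler in Theorem 4(ii) depends on the rate. Our last result gives the cost of removing this dependence.

**Theorem 5.** *There are absolute constants $c,C>0$ such that for $1\le R\le k$,*
$$1+c\,(R/k)^{5/6}\le\Gamma_k^*(R)\le1+C\,(R/k)^{5/6}.$$
*The lower bound holds even if the sampler need only serve the rates in $[R/3,R]$.*

The lower bound concerns schedules fixed in advance, as in Definition 1. It is attained by the following class.

**Example 3.** Put
$$N=\lceil(k/R)^{1/6}\rceil,\qquad\rho=\lceil16N^2L\rceil,\qquad g=\frac1{8N^2},\qquad\eta=\frac g{6N}.$$
The source has $N$ groups, indexed by $b=N+1,\dots,2N$, each consisting of $\rho$ cells. Let
$$a_b=2-\frac b{2N},\qquad T_b=4N-\frac{\eta b^2}{4N},\qquad\tau_b=T_b-a_b-(N-1)(a_b-g+1).$$
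Then $1\le a_b\le3/2$ and $N\le\tau_b\le4N$.

Under $\Sigma_b$ the cells are independent. Those in group $b$ are $(a_b,\tau_b)$-cells, and all others are $(a_b-g,1)$-cells. Thus $\operatorname{tr}\Sigma_b=\rho T_b$. The class $\Theta$ is the convex hull of the $\Sigma_b$.

The parameters are chosen so that each group is the one worth describing at some rate in $[R/3,R]$. Exploiting its advantage $g$ takes about $N^3$ samples per cell. A sampler that does not know the rate therefore needs about $\rho N^4\asymp RN^6$ samples to avoid a relative loss of order $N^{-5}$. Section IV-B makes this precise. ∎

## IV. Proofs

### A. Achievability proofs

Let $\nu(\Sigma)=\min_{A\in\mathcal A_k}\|E_A(\Sigma)\|$. The first lemma integrates the barrier estimate of [13, Proposition 3.4], whose short proof we include. The link between $E_A$ and restricted invertibility also appears in [11].

**Lemma 6.** *For all $\theta\ge0$, $\ \det(I+\theta\Sigma)\ge(1+\theta\nu(\Sigma))^{K}$.*

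*Proof.* Let $G\succ0$ have order at least 2 and satisfy $\operatorname{tr}G^{-1}\le\phi$. Its eigenvalues exceed $1/\phi$, so $H=(G-I/\phi)^{-1}\succ0$. If $\mu_i$ are the eigenvalues of $H$, those of $G^{-1}$ are $\mu_i/(1+\mu_i/\phi)$. By Cauchy–Schwarz,
$$(\operatorname{tr}H)^2\le\sum_i\frac{\mu_i}{1+\mu_i/\phi}\ \sum_i\mu_i(1+\mu_i/\phi)\le\phi\operatorname{tr}H+\operatorname{tr}H^2 .$$
Some $j$ has $(H^2)_{jj}/H_{jj}\ge\operatorname{tr}H^2/\operatorname{tr}H$. Deleting row and column $j$ of $G-I/\phi$ leaves a positive-definite matrix whose inverse has trace $\operatorname{tr}H-(H^2)_{jj}/H_{jj}\le\phi$.

Fix $s\ge0$. Apply this step $k$ times, starting from $G=\Sigma^{-1}+sI$ and keeping $\phi=\phi(s)=\sum_i\lambda_i/(1+s\lambda_i)$. Let $A$ be the set of deleted indices. The final matrix is $(\Sigma^{-1})_{A^c}+(s-k/\phi)I$, and its eigenvalues are at least $1/\phi$.

The nonzero block of $E_A$ is the inverse of $(\Sigma^{-1})_{A^c}$. Hence $1/\nu\ge K/\phi(s)-s$, that is, $\phi(s)\ge K\nu/(1+s\nu)$. Integrate over $0\le s\le\theta$. ∎

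**Theorem 1:** The first inequality is immediate. For the second, let $W$ be the water-filling solution of (3), with eigenvalues $w_i=\min(1,\alpha/\lambda_i)$. Put $D=D(R,\Sigma)$, $U=\operatorname{tr}(I-W)$ and $\nu=\nu(\Sigma)$. By (4),
$$D_A(R,\Sigma)\le D+\|E_A\|\,U=D+\nu U.\tag{6}$$
Since $\ln x\le x-1$, we have $\ln(1+\theta\lambda_i)\le w_i(1+\theta\lambda_i)-1-\ln w_i$. Summing over $i$ and using Lemma 6,
$$K\ln(1+\theta\nu)\le\theta D-U+L .\tag{7}$$
The choice $\theta=U/D$ gives $D+\nu U\le e^{L/K}D$. ∎

For later use, the choice $\theta=K/D$ in (7) gives
$$\nu(\Sigma)\le e^{1+L/K}D(R,\Sigma)/K.\tag{8}$$

**Proposition 2:** On the Hilbert space spanned by the variables $X_u$, define
$$\mathsf C=\int_0^1X_u\otimes X_u\,du,\qquad\mathsf C_m=\frac1m\sum_{i=1}^mX_{i/m}\otimes X_{i/m}.$$
By continuity, $\mathsf C_m\to\mathsf C$ in trace norm. The nonzero eigenvalues of $\mathsf C$ are those of the covariance operator of the field. Those of $\mathsf C_m$ are the eigenvalues of $\Sigma_m=[\mathbb E X_{i/m}X_{j/m}/m]$. Compressing either operator to the orthogonal complement of $X_A$ gives the eigenvalues of the corresponding conditional covariance.

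Therefore $\nu=\inf_A\|E_A\|$ satisfies $\nu\le\nu(\Sigma_m)+\|\mathsf C-\mathsf C_m\|$. So Lemma 6, and with it (7), passes to the limit. Also $\nu>0$, because $\mathsf C$ has infinite rank.

Choose $A$ with $\|E_A\|\le(K/k)\nu$. Formula (2) holds for fields by [1, Proposition 2]. The inequality in (6) follows as before, since $I-W$ and $\Sigma-E_A$ have finite rank. By Bernoulli's inequality and (7),
$$D_A(R)\le D\,(1+\nu U/D)^{K/k}\le e^{L/k}D.\qquad∎$$

Let $e_j(\lambda)$ denote the $j$th elementary symmetric function of the eigenvalues of $\Sigma$.

**Lemma 7.** *If $R\ge4K$, then $Ke_K(\lambda)\le\gamma_k(R)\,D(R,\Sigma)\,e_k(\lambda)$.*

*Proof.* See Appendix A. ∎

**Theorem 3:** The upper bound in (i) follows from Theorem 1. For (ii), we use the volume sampling identity [8]:
$$\sum_{A\in\mathcal A_k}\det\Sigma_A\ \operatorname{tr}E_A=\sum_{A\in\mathcal A_k}\sum_{j\notin A}\det\Sigma_{A\cup\{j\}}=Ke_K(\lambda).$$
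As $\sum_A\det\Sigma_A=e_k(\lambda)$, Lemma 7 gives a set $A$ with $\operatorname{tr}E_A\le\gamma_k(R)D(R,\Sigma)$. By (4), $D_A(R,\Sigma)\le D(R,\Sigma)+\operatorname{tr}E_A$. ∎

The universal setting requires a coding lemma. It combines Sakrison's gain-shape quantizer [14] with a least favorable source argument in the spirit of [15].

**Lemma 8.** *For every $P$,*
$$D_P(R,\Theta)\le\max_{\Sigma\in\Theta}\sum_AP(A)D_A(R,\Sigma).\tag{9}$$
*Moreover,*
$$D(R,\Theta)=\max_{\Sigma\in\Theta}D(R,\Sigma)=\min_{W\in\mathcal W_L}\max_{\Sigma\in\Theta}\operatorname{tr}(W\Sigma).\tag{10}$$

*Proof.* Fix $A$ and a design covariance $\Sigma'\in\Theta$. Let $q_1,\dots,q_k$ be orthonormal eigenvectors of $\Sigma'-E_A(\Sigma')$ with positive eigenvalues. Let $\ell_i$ be the optimal allocation in (1) for this matrix, and put
$$v_i=1-e^{-\ell_i},\qquad Z_i=q_i^T\Sigma'_{\mathcal MA}(\Sigma'_A)^{-1}X_A .$$
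Under every $\Sigma\in\Theta$, the direction of $Z_i^n$ is uniform on the sphere and independent of its length.

A spherical cap with cosine $x\in(0,1)$ has measure $(1-x^2)^{n/2}e^{o(n)}$. Random selection therefore gives codebooks of $\lceil e^{n\ell_i/2}\rceil$ unit vectors for which the cosine between $Z_i^n$ and its nearest codeword $c_i$ tends to $\sqrt{v_i}$ in mean. Quantize $\|Z_i^n\|/\sqrt n$ to a multiple $s_i$ of $1/n$ in $[0,n]$, and set $\hat Z_i^n=\sqrt{nv_i}\,s_ic_i$. The total rate is $R+o(1)$. Uniformly on $\Theta$, both $\frac1n\mathbb E\langle Z_i^n,\hat Z_i^n\rangle$ and $\frac1n\mathbb E\|\hat Z_i^n\|^2$ tend to $v_i\mathbb E_\Sigma Z_i^2$.

The decoder outputs $\sum_iq_i\hat Z_i$. Under $\Sigma$, the variable $q_i^TX_{\mathcal M}$ is a multiple of $Z_i$ plus a zero-mean variable independent of $Z_i$. So the distortion tends uniformly to
$$F_{A,\Sigma'}(\Sigma)=\operatorname{tr}\Sigma-\sum_iv_i\,\mathbb E_\Sigma\big[2(q_i^TX_{\mathcal M})Z_i-Z_i^2\big].$$
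This is linear in $\Sigma$, and by (2) it equals $D_A(R,\Sigma')$ at $\Sigma=\Sigma'$.

Let $F_{\Sigma'}=\sum_AP(A)F_{A,\Sigma'}$, and let $\Delta$ be the right side of (9). The open sets $\{F_{\Sigma'}<\Delta+\epsilon\}$ cover $\Theta$, so finitely many of them do. By the minimax theorem, a convex combination of these finitely many $F_{\Sigma'}$ is at most $\Delta+\epsilon$ on $\Theta$. Divide the instants assigned to each $A$ among the corresponding codes in these proportions. This proves (9).

The same argument with $A=\mathcal M$ gives $D(R,\Theta)\le\max_\Sigma D(R,\Sigma)$, and the reverse inequality is immediate. The last equality in (10) follows from (3) and the minimax theorem. ∎

**Theorem 4:** Every $W\in\mathcal W_L$ satisfies $W\succeq e^{-L}I$. Hence $D_A(R,\Theta)\le\max_\Theta\operatorname{tr}\Sigma\le e^LD(R,\Theta)$. With Example 2, this proves (i).

For the upper bound in (ii), Lemma 8 and the minimax theorem give
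$$\inf_PD_P(R,\Theta)\le\max_{\Sigma\in\Theta}\min_AD_A(R,\Sigma)\le\Gamma_k(R)\,D(R,\Theta).\qquad∎$$

By (4), the loss from sampling is at most $\operatorname{tr}((I-W)E_A)$. To serve all rates at once, we look for one matrix of small trace that dominates $I-W$ for a nearly optimal $W$ at every rate. The next two lemmas construct it.

**Lemma 9.** *Let $0<z\le1$ and $\Lambda>0$. For $\sigma$ in a finite subset of $[0,1)$, let $V_\sigma\succeq0$ have trace at most $\Lambda$, and let $\Pi_\sigma$ be an orthogonal projection of rank at most $\Lambda/z$. Suppose that for all $\sigma,\sigma'$,*
$$\|V_{\sigma'}-V_\sigma\|_F^2+\operatorname{tr}\big((I-\Pi_\sigma)V_{\sigma'}\big)\le\Lambda(\sigma-\sigma')^2 .$$
*Then some $B$ with $\operatorname{tr}B\le C_1\Lambda z^{-1/3}$ satisfies $V_\sigma\preceq B$ for all $\sigma$. The constant $C_1$ is absolute.*

*Proof.* See Appendix B. ∎

**Lemma 10.** *Write $D_L$ for the value of (10). Let $L_0>0$ and $0<\epsilon\le1$. There is $B\succeq0$ with $\operatorname{tr}B\le C_2L_0\epsilon^{-1/5}$ such that every $L\in[0,L_0]$ admits $W\in\mathcal W_L$ with*
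$$I-W\preceq B,\qquad\max_{\Sigma\in\Theta}\operatorname{tr}(W\Sigma)\le(1+3\epsilon)D_L .$$
*The constant $C_2$ is absolute.*

*Proof.* Let $\delta=\ln(1+\epsilon)$. By (1), $D_{L'}\le e^{L-L'}D_L$ for $L'\le L$. For $L<\delta$ we can take $W=I$. It therefore suffices to achieve the factor $1+\epsilon$ on the grid $\{\delta,2\delta,\dots\}\cap(0,L_0]$.

*Step 1: stability of the optimal $W$.* For each grid point $L$, choose a saddle point $(W_L,\Sigma_L)$ in (10). Let $\alpha_L$ be the water level of $\Sigma_L$, and put $V_L=I-W_L$ and $d_L=D_L/\alpha_L$. Let $\Pi_L$ be the spectral projection of $\Sigma_L$ for $[\alpha_L/2,\infty)$.

Let $W^\circ$ be the water-filling matrix of $\Sigma_L$, and let
$$Z=\alpha_L(W^\circ)^{-1}-\Sigma_L=(\alpha_LI-\Sigma_L)_+ .$$
Then $ZW^\circ=Z$ and $Z\succeq\frac{\alpha_L}2(I-\Pi_L)$. On $\{0\prec W\preceq I\}$, the function $-\ln\det W$ is 1-strongly convex in Frobenius norm. So for any grid point $L'$,
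$$L'\ge L-\operatorname{tr}\big((W^\circ)^{-1}(W_{L'}-W^\circ)\big)+\tfrac12\|W_{L'}-W^\circ\|_F^2 .$$
Multiplying by $\alpha_L$ and using $\operatorname{tr}(W_{L'}\Sigma_L)\le D_{L'}$, we obtain
$$D_{L'}\ge D_L-\alpha_L(L'-L)+\frac{\alpha_L}2\Big[\|W_{L'}-W^\circ\|_F^2+\operatorname{tr}\big((I-\Pi_L)V_{L'}\big)\Big].\tag{11}$$
Taking $L'=L$ shows that $W_L=W^\circ$. Hence, by (1),
$$\operatorname{rank}V_L\le d_L,\qquad\operatorname{rank}\Pi_L\le2d_L,\qquad\operatorname{tr}V_L\le L .$$
Adding (11) to its counterpart with $L$ and $L'$ exchanged gives
$$\|V_{L'}-V_L\|_F^2+\operatorname{tr}\big((I-\Pi_L)V_{L'}\big)\le\frac2{\alpha_L}(\alpha_L-\alpha_{L'})(L'-L).\tag{12}$$
In particular, $\alpha_L$ is nonincreasing. We now treat three parts of the grid separately.

*Step 2: high water levels.* Let $L_1$ be the first grid point with $d_{L_1}>2L_0$. Consider the points before $L_1$, or the whole grid if there is no such point. For consecutive points $L<L'$ here, $V_{L'}-V_L$ has at most $d_{L'}$ positive eigenvalues. By (12) and then (11),
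$$\big(\operatorname{tr}(V_{L'}-V_L)_+\big)^2\le2(L'-L)\Big(d_{L'}-\frac{D_{L'}}{\alpha_L}\Big)\le2(L'-L)\,(d_{L'}-d_L+L'-L).$$
Thus $\operatorname{tr}(V_{L'}-V_L)_+\le\frac12(d_{L'}-d_L)+\frac32(L'-L)$. The first $V_L$ plus all these positive parts dominates every $V_L$ in this part. By telescoping, its trace is at most $4L_0$.

For the remaining points $L\ge L_1$, scale $\Theta$ so that $D_{L_1}=1$. Then $\alpha_LL_0<\frac12$, and (11) gives $\frac12\le D_L\le1$. For $z>0$, assign to each point with $\alpha_LL_0\le z$ the number
$$\sigma_z(L)=\frac12\Big(\frac L{L_0}+1-\frac{\alpha_LL_0}z\Big)\in[0,1).$$
It is strictly increasing in $L$. By the AM–GM inequality,
$$(\alpha_L-\alpha_{L'})(L'-L)\le z\,\big(\sigma_z(L')-\sigma_z(L)\big)^2 .\tag{13}$$

*Step 3: intermediate water levels.* For each $z=2^{-i}>\epsilon^{3/5}$ with $i\ge1$, consider the points with $z/2<\alpha_LL_0\le z$. Here $\operatorname{rank}\Pi_L\le4L_0/z$. By (12) and (13), Lemma 9 applies with $\Lambda=4L_0$. Summing its bounds over $z$ gives a geometric series with total $O(L_0\epsilon^{-1/5})$.

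*Step 4: low water levels.* The points still untreated have $\alpha_LL_0\le z$ for $z=\epsilon^{3/5}$. Here we interpolate between a few solutions, as is usual for solution paths (compare [16]). Split $[0,1)$ into $J=\lceil\epsilon^{-1/5}\rceil$ equal intervals. Among the points whose $\sigma_z$ falls in a given interval, let $L_-$ be the first and $L_+$ the last.

For $L=\beta L_-+(1-\beta)L_+$, take $W=\beta W_{L_-}+(1-\beta)W_{L_+}$. It lies in $\mathcal W_L$ by concavity of $\ln\det$. By (11), $D_{L_\pm}\le D_L+\alpha_{L_\pm}(L-L_\pm)$. Together with (13), this gives
$$\max_\Theta\operatorname{tr}(W\Sigma)\le D_L+\beta(1-\beta)(\alpha_{L_-}-\alpha_{L_+})(L_+-L_-)\le D_L+\frac z{4J^2}\le(1+\epsilon)D_L .$$
Each such $I-W$ is dominated by the sum of all the $V_{L_\pm}$, which has trace at most $2JL_0$.

Take $B$ to be the sum of the dominating matrices from Steps 2–4. ∎

**Theorem 5:** Apply Lemma 10 with $L_0=2R\ln2$ and $\epsilon=(R/k)^{5/6}$. The function $\sum_AP(A)\operatorname{tr}(BE_A(\Sigma))$ is linear in $P$ and concave in $\Sigma$. By the minimax theorem, (8) and $R\le k$, some $P$ satisfies
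$$\max_\Theta\sum_AP(A)\operatorname{tr}(BE_A)\le\operatorname{tr}B\,\max_\Theta\nu(\Sigma)\le\frac{4e\operatorname{tr}B}{k}\,D(R,\Theta).$$
For $R'\le R$, insert the matrix $W$ of Lemma 10 into (4), and use (9). Since $D(R,\Theta)\le D(R',\Theta)$,
$$\frac{D_P(R',\Theta)}{D(R',\Theta)}\le1+3\epsilon+\frac{4eC_2L_0}{k}\,\epsilon^{-1/5}\le1+C(R/k)^{5/6}.\qquad∎$$

### B. Converse proofs

Both remaining constructions use one bound. Let the source consist of independent cells, indexed by $c$, with functions $h_c$ as in (5). Let $\kappa_{tc}$ be the number of samples taken from cell $c$ at time $t$.

A block of length $n$ is a single Gaussian vector with a fixed sampling set. Applying (1), (2) and Example 1 to it shows that every code of rate $R$ has distortion at least
$$\operatorname{tr}\Sigma-\frac1n\sum_{t,c}(1-e^{-\ell_{tc}})\,h_c(\kappa_{tc})-\frac{2k\tau_{\max}}M\tag{14}$$
for some $\ell_{tc}\ge0$ with $\frac1n\sum_{t,c}\ell_{tc}\le L$. Here $\tau_{\max}$ is the largest $\tau$ among the cells. The rate slack in Definition 2 changes (14) by $O(\epsilon)$ only.

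**Theorems 3 and 4(ii):** We prove the lower bounds for singleton classes and arbitrary $P$, which covers both $\Gamma_k$ and $\Gamma_k^{\rm TS}$. For $\Sigma=I$ we have $D_P\ge m-k$ and $D=m2^{-2R/m}$. This gives the bound $\gamma_k(R)$.

For the bound in Theorem 3(i), take $r$ independent $(a,1)$-cells. Put $\ell=L/r$, $\kappa=k/r$ and $y=a\kappa$. We claim that if $r=1$ or $y=2/\ell$, then
$$\frac1n\sum_{t,c}(1-e^{-\ell_{tc}})h(\kappa_{tc})\le r(1-e^{-\ell})h(\kappa).\tag{15}$$
For $r=1$ this is Jensen's inequality.

Suppose that $y=2/\ell$. The functions $\ln(1-e^{-x})$ and $\ln h(x)$ are concave in $\ln x$. Their tangents at $\ell$ and $\kappa$ give
$$(1-e^{-\ell_{tc}})h(\kappa_{tc})\le(1-e^{-\ell})h(\kappa)\Big(\frac{\ell_{tc}}\ell\Big)^p\Big(\frac{\kappa_{tc}}\kappa\Big)^q,$$
where
$$p=\frac\ell{e^\ell-1}\le\frac2{2+\ell},\qquad q=\frac1{1+y}=\frac\ell{2+\ell}.$$
As $p+q\le1$, we have $x_1^px_2^q\le px_1+qx_2+1-p-q$. Summing proves (15).

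Under full observation, $D\le r(1+ae^{-\ell})$. Letting $M\to\infty$ in (14) and (15) shows that both factors are at least
$$1+\frac{(1-e^{-\ell})\,a}{(1+y)(1+a)}=1+\xi\cdot\frac{1-e^{-\ell}}\ell\cdot\frac y{1+y}\cdot\frac1{1+a}\ge1+\xi\Big(1-\frac\ell2-\frac1y-a\Big).$$

If $L\ge k^{-1/2}$, then $L\xi^{-1/3}\ge1$. Take $r=\lceil L\xi^{-1/3}\rceil$ and $y=2/\ell$. Then $\frac12\xi^{1/3}\le\ell\le\xi^{1/3}$ and $a=2\xi/\ell^2$, so the subtracted terms total at most $9\xi^{1/3}$.

If $L<k^{-1/2}$, take $r=1$ and $a=k^{-1/2}$. The subtracted terms then total at most $3k^{-1/2}$. ∎

**Theorem 5:** Take $\Theta$ from Example 3. For each group $j$, put
$$v_j=j\eta\in(g/6,\,g/3],\qquad L_j=-\rho\ln(1-v_j),\qquad R_j=\frac{L_j}{2\ln2}.$$
Since $16N^2L\le\rho\le17N^2L$ and $\rho v_j\le L_j\le\rho(v_j+v_j^2)$, we have $R_j\in[R/3,R]$. Also $k\le N^6R\le\rho N^4/16$.

*Full observation.* Let $Q_j$ project onto the span of the indicator vectors of the $\rho$ cells of group $j$. Then $I-v_jQ_j\in\mathcal W_{L_j}$. Direct calculation gives
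$$(T_b-v_ja_b)-(T_j-v_ja_j)=-\frac{\eta(j-b)^2}{4N},\qquad v_jg\le\frac\eta{4N}.$$
So $T_b-v_j(a_b-g)\le T_j-v_ja_j$ for $b\ne j$. It follows that $\operatorname{tr}((I-v_jQ_j)\Sigma_b)\le\rho(T_j-v_ja_j)$ for every $b$. By (10),
$$D(R_j,\Theta)\le\Delta_j:=\rho(T_j-v_ja_j)\le4N\rho.\tag{16}$$

*Sampled observation.* Given $P$, choose a group $b$ that receives at most $k/N$ samples per instant on average. Apply (14) to $\Sigma_b$ at rate $R_b$, and put $\beta=a_b-g\in[\frac78,\frac32]$.

If $h_c(\kappa_{tc})\le\beta$, the corresponding summand in (14) is at most $\beta\ell_{tc}$. Otherwise it exceeds $\beta\ell_{tc}$ by at most
$$\max_{\ell\ge0}\big[(1-e^{-\ell})a_b-\beta\ell\big]=g-\beta\ln(1+g/\beta)\le g^2 .$$
This second case requires $c$ to lie in group $b$ and
$$a_b-h_c(\kappa_{tc})=\Big(\frac{\kappa_{tc}}{\tau_b}+\frac1{a_b}\Big)^{-1}<g,$$
which forces $\kappa_{tc}>7N^3$. On average, at most $k/(7N^4)\le\rho/112$ cells per instant are sampled this heavily. Therefore
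$$D_P(R_b,\Theta)\ge\rho T_b-\beta\rho(v_b+v_b^2)-\frac{\rho g^2}{112}-\frac{8Nk}M=\Delta_b+\rho\Big(gv_b-\beta v_b^2-\frac{g^2}{112}\Big)-\frac{8Nk}M .$$
Since $g/6\le v_b\le g/3$, we have $gv_b-\beta v_b^2\ge g^2/8$. So for $M$ large, independently of $P$, $D_P(R_b,\Theta)\ge\Delta_b+\rho g^2/9$. With (16) and $N\le2(k/R)^{1/6}$,
$$\frac{D_P(R_b,\Theta)}{D(R_b,\Theta)}\ge1+\frac{g^2}{36N}=1+\frac1{2304N^5}\ge1+10^{-5}(R/k)^{5/6}.\qquad∎$$

## Appendix

### A. Proof of Lemma 7

Write $\gamma=\gamma_k(R)$, $D=D(R,\Sigma)$ and $u=L/K>5$. The integer $m'=\lfloor Ku/(u-1)\rfloor$ satisfies $m'-k\ge m'/u$ and $L/m'\ge u-1$. Hence
$$\gamma\ge e^{u-1}/u\ge u+2.\tag{17}$$

Scale $\Sigma$ so that its water level is 1. Maximize $\Phi=Ke_K-\gamma De_k$ over the compact set of $\lambda\in[0,\infty)^m$ with $\sum\ln^+\lambda_i=L$ and $\sum\min(\lambda_i,1)=D$. Among the maximizers, choose one with least $\sum\lambda_i$. We must show that $\Phi\le0$ there.

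Suppose that two coordinates satisfy $x>y>1$. With $xy$ held fixed, $\Phi$ is affine in $x+y$, and $x+y$ can move in both directions within the set. So $\Phi$ is constant along this move and $\sum\lambda_i$ can be lowered, a contradiction. Thus $r\ge1$ coordinates equal $a=e^{L/r}$, the others are at most 1 and have some sum $\tau$, and $D=r+\tau$.

Let $b_i$ be the elementary symmetric functions of these other coordinates, so that $ib_i\le\tau b_{i-1}$. For $0\le j\le k$, put $p_j=\binom rja^jb_{k-j}$. Then
$$e_k=\sum_jp_j,\qquad Ke_K\le\sum_jp_j\big[a(r-j)+\tau\big].\tag{18}$$
For $j<k$ we have $a(r-j)(k-j)p_j\le(j+1)\tau p_{j+1}\le k\tau p_{j+1}$. Therefore
$$\sum_jp_j\,a(r-j)\,\frac{k-j}k\le\tau e_k.\tag{19}$$
We claim that for $0\le j\le\min(k,r)$,
$$a(r-j)\Big[1-(\gamma-1)\frac{k-j}k\Big]\le\gamma r.\tag{20}$$
Multiplying (20) by $p_j$, summing, and using (18) and (19) gives $Ke_K\le\gamma(r+\tau)e_k$, as required.

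To prove (20), put $i=k-j$, $x=i/k$ and $\omega=(\gamma-1)x$. We may assume that $j<r$ and $\omega<1$. Then $r+i\ge K$, so $\gamma\ge\frac{r-j}{r+i}e^{L/(r+i)}$. Using $i/r\le x/(1-x)$ and (17),
$$\ln\frac{a(r-j)}{\gamma r}\le\ln\Big(1+\frac ir\Big)+\frac{Li}{r(r+i)}\le\frac{(1+u)x}{1-x}\le\frac\omega{1-\omega/2}\le-\ln(1-\omega).$$
The last inequality follows by comparing power series. This is (20). ∎

### B. Proof of Lemma 9

For $i\ge0$, take the least index $\sigma$ in each dyadic interval of length $2^{-i}$ that contains one. Let $\bar\Pi_i$ project onto the sum of the ranges of the corresponding $\Pi_\sigma$. These projections increase with $i$, and
$$\operatorname{rank}\bar\Pi_i\le2^i\Lambda/z,\qquad\operatorname{tr}\big((I-\bar\Pi_i)V_\sigma\big)\le4^{-i}\Lambda\quad\text{for all }\sigma.$$
For some $i_0$ every index is selected, and the trace above is then zero.

Put $Q_0=\bar\Pi_0$ and $Q_i=\bar\Pi_i-\bar\Pi_{i-1}$. Then $V_\sigma^{1/2}x=\sum_{i\le i_0}V_\sigma^{1/2}Q_ix$ for every vector $x$. Since $\sum_i1/(2(i+1)^2)\le1$, Cauchy–Schwarz gives
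$$V_\sigma\preceq\sum_{i\le i_0}2(i+1)^2\,Q_iV_\sigma Q_i.\tag{21}$$

Fix $i$ and write $U_\sigma=Q_iV_\sigma Q_i$, so that $\operatorname{tr}U_\sigma\le4^{1-i}\Lambda$. Summing over consecutive indices $\sigma<\sigma'$, define
$$S=\sum\frac{(U_{\sigma'}-U_\sigma)^2}{\sigma'-\sigma}.$$
The hypothesis gives $\operatorname{tr}S\le\Lambda$. By Cauchy–Schwarz, $(U_\sigma-U_{\sigma_0})^2\preceq|\sigma-\sigma_0|\,S$ for any two indices.

Split $[0,1)$ into $J$ equal intervals, and call the least index in each an anchor. Let $\sigma_0$ be the anchor of the interval containing $\sigma$. The matrix $U_\sigma-U_{\sigma_0}$ is supported on the range of $Q_i$. For any $\delta>0$, the scalar inequality $x\le\delta+x^2/\delta$ therefore gives $U_\sigma-U_{\sigma_0}\preceq\delta Q_i+S/(J\delta)$. So every $U_\sigma$ is dominated by
$$B_i=\sum_{\text{anchors }\sigma_0}U_{\sigma_0}+\delta Q_i+\frac S{J\delta}.$$
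With $J=\lceil z^{-1/3}2^{5i/3}\rceil$ and $\delta=z^{2/3}2^{-4i/3}$,
$$\operatorname{tr}B_i\le\Lambda\Big(4^{1-i}J+\frac{2^i\delta}z+\frac1{J\delta}\Big)\le10\,\Lambda z^{-1/3}2^{-i/3}.$$
By (21), $B=\sum_{i\le i_0}2(i+1)^2B_i$ dominates every $V_\sigma$. The lemma follows with $C_1=20\sum_{i\ge0}(i+1)^22^{-i/3}$. ∎
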